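\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Sub-logarithmic Regret within a Trend:\\ An Iterated-Logarithm Staircase for Bandits with a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-armed bandits in the adversarial regime with gap of Nakhe and Reiffenh\"auser. Losses lie in $[0,1]$ and are arbitrary, except that during a trend one action beats every other by an average of $\Delta$ on each window of $C$ rounds. We ask how much regret a single trend of length $T$ must cost. The best known upper bound is of order $\ln T$, as in stochastic bandits. We show that this order is not optimal for any fixed $\Delta$ and $C$. The minimax regret is bounded for $\Delta>1/3$ and is of order $\ln\ln T$ for $1/4<\Delta\le1/3$. For $\Delta\le1/4$ it is of order $\ln T/\ln^{(k)}T$, where $\ln^{(k)}$ is the $k$-fold logarithm and $k=\lfloor1/(2\Delta)\rfloor$. For $C=1$ we find the exact leading constant in all unbounded cases. If only a lower bound $\Delta_0$ on the gap is known, the optimal number of logarithms becomes $\lfloor1/(\Delta+\Delta_0)\rfloor$. A single algorithm attains regret $o(\ln T)$ without knowing $T$, $\Delta$ or $C$.
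\end{abstract}

\section{Introduction}

Suppose a shop has several advertisements and can run one of them each day. Revenue moves with weather, holidays and news in ways the shop cannot model. The shop does trust that, for the current season, one advertisement would earn more than any other in every week, by a fixed margin. Each day it sees only the revenue of the advertisement it ran. How much must it spend on trying the others?

Nakhe and Reiffenh\"auser \cite{NR} formalize such a season as a \emph{trend} in the \emph{adversarial regime with gap} (ARG). They treat it alongside a \emph{dynamic stochastic regime} (DSR), in which the margin holds only in expectation. In both regimes their detector uses a number of monitoring plays proportional to $\ln(1/\delta)$ to reach error probability $\delta$. This suggests that a trend costs regret of order $\ln T$ in both. For DSR with a gap below $1/2$, that much regret is indeed necessary.

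We show that ARG is strictly easier, because the plays of the apparent best action carry information about all the others. Take windows of one round. Suppose that a candidate $b$ is played almost always, and that a rival $a$, played at a random time, shows a high loss. If $a$ is the best action, then the loss of $b$ was higher still in that round. The adversary did not know which round would be monitored. So either such losses of $b$ occur regularly, and the learner has seen them, or an unlikely coincidence has taken place.

An adversary for whom $b$ really is best can weaken this argument by giving $b$ high losses now and then. In those rounds, however, it must give $a$ even higher losses, which need their own cover, and so on. This ladder has to fit inside $[0,1]$. Each rung turns out to buy the adversary exactly one more logarithm.

\textbf{Summary of Contribution:} Let $V_T(\Delta,C)$ be the minimax regret over one ARG trend with $K$ actions, and let $k=\lfloor1/(2\Delta)\rfloor$. For fixed $K\ge2$ and $\Delta$, as $T\to\infty$,
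\begin{equation}\label{eq:main}
V_T(\Delta,1)=
\begin{cases}
\Theta(1), & \Delta>\frac13,\\[1mm]
(1+o(1))\,(K-1)(1-2\Delta)\log_2\ln T, & \frac14<\Delta\le\frac13,\\[1mm]
(1+o(1))\,(K-1)\bigl(1-(2k-1)\Delta\bigr)\dfrac{\ln T}{\ln^{(k)}T}, & \Delta\le\frac14 .
\end{cases}
\end{equation}
The three lines are Theorem~\ref{thm:bounded}, Theorem~\ref{thm:loglog}, and Theorems~\ref{thm:upper} and~\ref{thm:lower}. The same orders hold for every fixed $C$, by Lemma~\ref{lem:block}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} also give the exact price of knowing only a lower bound on the gap, which is the assumption made in \cite{NR}. For example, at $\Delta=0.22$ the optimal order is $\ln T/\ln\ln T$ when the gap is known and $\ln T/\ln^{(4)}T$ when nothing is known about it. We give an anytime, parameter-free algorithm with regret $o(\ln T)$ (Theorem~\ref{thm:anytime}). We also show that the improvement needs very long horizons when the gap is small: the classical order $K\ln T/\Delta$ returns once $\Delta$ drops below about $1/(4\ln^*T)$, where $\ln^*$ counts iterations of the logarithm (Theorem~\ref{thm:cross}). Finally, a learner who plays two or more actions per round has bounded regret (Theorem~\ref{thm:topm}).

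\section{Previous Work}

ARG is a windowed variant of the adversarial regime with a gap of Seldin and Slivkins \cite{SS}, who obtained polylogarithmic regret. The best upper bound we know for one trend is that of Zimmert and Seldin \cite{ZS}. Their algorithm Tsallis-INF has regret $O(K\ln T/\Delta)$ whenever the regret is at least $\Delta$ times the expected number of suboptimal plays. This covers $C=1$ directly and larger $C$ by blocking. The work on gaps that persist under a drifting baseline, from Wei and Luo \cite{WL} to the identification results of Zierahn et al.\ \cite{Zierahn}, places the gap on the means. In ARG it is placed on the realized losses.

For stochastic losses, logarithmic regret is necessary by the argument of Lai and Robbins \cite{LR}. Bubeck, Perchet and Rigollet \cite{BPR} showed that knowing the gap does not remove the logarithm, although knowing the optimal mean as well does. We assume nothing about the loss of the best action. The closest lower bound is due to Gerchinovitz and Lattimore \cite{GL}. They show that an action which is best in every round does not improve the worst-case order $\sqrt{KT}$. Their gap shrinks with $T$, and they leave the case of a fixed gap untreated. We borrow their device of giving all actions the same noise, but our noise distribution is very different from their clipped Gaussian.

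With several trends and unannounced changes, the regret is of order at least $\sqrt T$ even for noiseless losses and constant gaps \cite{GM,WHL}. Zhang \cite{Zhang} recently obtained switching regret $\tilde O(\sqrt{NKT})$ for an unknown number $N$ of trends, with no gap assumption at all. For this reason we look inside a trend, where the gap can change the order of the regret.

Several of our tools are standard. Selecting a candidate and then verifying it follows Karnin \cite{Karnin}. Our tests are nonnegative supermartingales; see \cite{RGVS} for a survey. The change of measure takes the form used in \cite{GMS}. A doubly exponential schedule like the one in Section~\ref{sec:large} appears in the pricing algorithm of Kleinberg and Leighton \cite{KL}. To our knowledge, the tower of weights, the matching loss distributions and the rates in \eqref{eq:main} are new.

\section{Problem Setting}

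An oblivious adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner picks $A_t\in[K]$, possibly at random, and observes only $\ell_t(A_t)$. For $\Delta\in(0,1]$, the class $\cG(\Delta,C)$ consists of the sequences for which some action $a^*$ satisfies
\[
\frac1C\sum_{t\in z}\bigl(\ell_t(a)-\ell_t(a^*)\bigr)\ge\Delta
\]
for every $a\ne a^*$ and every window $z$ of $C$ consecutive rounds. This is one ARG trend with separation parameter at least $\Delta$. For an algorithm $\cA$, which may know $T$, define
\[
R_T(\cA;\Delta,C)=\sup_{\ell\in\cG(\Delta,C)}\E\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(a^*)\bigr),
\qquad
V_T(\Delta,C)=\inf_{\cA}R_T(\cA;\Delta,C).
\]
We omit $C$ when it equals $1$. In that case the regret of every round is nonnegative. Unless stated otherwise, $K$, $C$ and the gaps are fixed while $T\to\infty$. We write $\ln^{(1)}=\ln$ and $\ln^{(j+1)}=\ln\circ\ln^{(j)}$, and $\ln^*T$ is the least $j$ with $\ln^{(j)}T\le1$.

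\begin{lemma}\label{lem:block}
The averages of a sequence in $\cG(\Delta,C)$ over consecutive blocks of $B$ rounds have a gap of at least $\Delta-2C/B$ in every block, and of at least $\Delta$ if $B=C$. Moreover,
\[
V_T(\Delta)\le V_T(\Delta,C)\le C\,V_{\lfloor T/C\rfloor}(\Delta)+C .
\]
\end{lemma}

\begin{proof}
Split a block into windows and a remainder of $r<C$ rounds. The total advantage of $a^*$ is at least $(B-r)\Delta-r\ge B\Delta-2C$, and $r=0$ if $B=C$. The left inequality holds because $\cG(\Delta)\subseteq\cG(\Delta,C)$. For the right one, keep the action fixed during each block of $C$ rounds and give the block averages to an algorithm for $\cG(\Delta)$. The incomplete last block costs at most $C$.
\end{proof}

From now on we take $C=1$, except in Theorems~\ref{thm:anytime} and~\ref{thm:topm}.

\underline{Assumption:} The algorithm of the next section is given a number $\Delta_0$ with $0\le\Delta_0\le\Delta$. It is not given $\Delta$. The choice $\Delta_0=\Delta$ corresponds to a known gap, and $\Delta_0=0$ to no knowledge.

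\section{The Algorithm}

The algorithm \textsc{Tower} works in attempts. An attempt selects a candidate $b$ from a short uniform sample. It then plays $b$ almost always and monitors each rival at a small rate $\varepsilon$, until the rival has been ruled out. The parameters are
\[
\Lambda=\frac{\ln T}{(\ln\ln T)^3},\quad
\varepsilon=e^{-\Lambda},\quad
n_0=\Bigl\lceil\frac{\ln T}{(\ln\ln T)^2}\Bigr\rceil,\quad
L=\lceil\varepsilon^{-2}\rceil,\quad
M=2\lceil\ln T\rceil,\quad
h=\ln(MT).
\]
We assume that $T$ is large enough that $\Lambda\ge1$ and $K\varepsilon\le1/2$. For smaller $T$ the algorithm may play arbitrarily. Let $\cS=\{1/M,2/M,\dots,1/2\}$ be a grid of guesses for the distance $\Delta+\Delta_0$ between rungs.

\begin{algorithm}
\caption{\textsc{Tower}$(T,\Delta_0)$, stopped when round $T$ ends}
\begin{algorithmic}[1]
\Loop
\State Play $n_0$ rounds uniformly at random; let $b$ have the least sum of observed losses
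\State $U\gets[K]\setminus\{b\}$; \ $Z_{a,s}\gets0$ for all $a\in U$, $s\in\cS$
\For{at most $L$ monitoring rounds, while $U\neq\emptyset$}
\State Play each $a\in U$ with probability $\varepsilon$, and $b$ with the remaining probability
\State Update all $Z_{a,s}$ with $a\in U$ by \eqref{eq:score}
\State Remove from $U$ every $a$ with $\max_sZ_{a,s}\ge h$
\EndFor
\If{$U=\emptyset$} commit: play $b$ in all remaining rounds \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsubsection*{Testing a Rival}

Fix $s\in\cS$, and put $k_s=\lfloor1/s\rfloor\ge2$ and $r_s=1-k_ss\in[0,s)$. The \emph{level} of $x\in[0,1]$ is
\[
\lambda(x)=\Bigl\lceil\frac{x-r_s}{s}\Bigr\rceil\in\{0,1,\dots,k_s\}.
\]
It is nondecreasing, and $\lambda(x+s)=\lambda(x)+1$. The levels carry the weights
\begin{equation}\label{eq:weights}
w_{k_s}=\frac1{4\varepsilon},\qquad w_j=\tfrac18\ln(1+w_{j+1})\quad(1\le j<k_s),\qquad w_0=0 .
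\end{equation}
Thus $0=w_0<w_1<\dots<w_{k_s}$. We suppress the dependence of $\lambda$ and $w$ on $s$. After a monitoring round with observed loss $x$, the score $Z_{a,s}$ changes by
\begin{equation}\label{eq:score}
\xi=
\begin{cases}
\ln\bigl(1+w_{\lambda(x)}\bigr), & A_t=a,\\
-4\varepsilon\,w_{\lambda(x-\Delta_0)}, & A_t=b,\ x\ge\Delta_0,\\
1, & A_t=b,\ x<\Delta_0,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
The score is a bet against the hypothesis that $a$ is best. It gains when $a$ shows a high loss, and it pays for this whenever $b$ shows a high loss. In the analysis we use Ville's inequality; see \cite{RGVS}.

\begin{lemma}\label{lem:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
\end{lemma}

\section{Regret Analysis}

Fix a sequence in $\cG(\Delta)$. The two lemmas below concern one attempt, conditionally on everything that precedes its monitoring rounds. In round $t$ we write $u=\ell_t(b)$ and $v=\ell_t(a)$. We write $p\ge1/2$ for the conditional probability of playing $b$.

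\begin{lemma}\label{lem:sound}
If $b\ne a^*$, then $a^*$ is removed from $U$ with probability at most $1/T$.
\end{lemma}

\begin{proof}
Take $a=a^*$ and any $s\in\cS$. Since $u\ge v+\Delta_0$, the third case of \eqref{eq:score} never occurs, and $w:=w_{\lambda(u-\Delta_0)}\ge w_{\lambda(v)}$. We have $4\varepsilon w\le1$, and $1-e^{-y}\ge y/2$ on $[0,1]$. Conditionally on the past, therefore,
\[
\E e^{\xi}-1=\varepsilon w_{\lambda(v)}-p\bigl(1-e^{-4\varepsilon w}\bigr)\le\varepsilon w-2p\varepsilon w\le0 .
\]
So $e^{Z_{a,s}}$ is a nonnegative supermartingale. Lemma~\ref{lem:ville} and a union bound over $\cS$ give probability at most $|\cS|e^{-h}\le1/T$.
\end{proof}

The next lemma bounds the number of monitoring plays per rival, called the \emph{detector complexity} in \cite{NR}, together with their cost.

\begin{lemma}\label{lem:detector}
Suppose that $b=a^*$, and let $s\in\cS$ satisfy $s\le\Delta+\Delta_0$. Put $I=\ln(1+w_1)$ and $g_s=1-(k_s-1)s-\Delta_0$. For $a\ne b$, let $\tau_a$ be the number of monitoring rounds that begin with $a\in U$. Then the expected number of monitoring plays of $a$ is
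\[
\varepsilon\,\E\tau_a\le\frac{h+\Lambda}{I},
\]
and their expected regret is at most $(h+\Lambda)\max\{g_s/I,\;1/(4w_1)\}$.
\end{lemma}

\begin{proof}
Let $d_t$ be the conditional expectation of the increment of $Z_{a,s}$ in round $t$. We distinguish three cases.

If $u<\Delta_0$, then $d_t\ge p\ge1/2\ge4\varepsilon w_1$, because $w_1\le w_2/8\le1/(32\varepsilon)$.

Otherwise $v\ge u+\Delta\ge(u-\Delta_0)+s$. Hence $j:=\lambda(v)\ge\lambda(u-\Delta_0)+1\ge1$, and
\[
d_t\ge\varepsilon\bigl(\ln(1+w_j)-4w_{j-1}\bigr).
\]
If $j\ge2$, then \eqref{eq:weights} gives $d_t\ge4\varepsilon w_{j-1}\ge4\varepsilon w_1$.

If $j=1$, then $d_t\ge\varepsilon I$. In this case $v\le r_s+s$ and $u\ge\Delta_0$, so $v-u\le g_s$.

Since $4w_1\ge I$ and $v-u\le1$, all three cases satisfy
\begin{equation}\label{eq:drift}
\varepsilon\le\frac{d_t}{I},\qquad\varepsilon(v-u)\le d_t\max\Bigl\{\frac{g_s}{I},\frac1{4w_1}\Bigr\}.
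\end{equation}
Before its last update the score is below $h$. Each increment is at most $\max\{1,\ln(1+w_{k_s})\}\le\Lambda$. As $\tau_a\le L$, optional stopping shows that the expected sum of $d_t$ over these $\tau_a$ rounds is at most $h+\Lambda$. Summing \eqref{eq:drift} proves both claims.
\end{proof}

To state the regret bound, let
\begin{equation}\label{eq:kg}
\sigma=\Delta+\Delta_0,\qquad k=\lfloor1/\sigma\rfloor,\qquad g=1-(k-1)\sigma-\Delta_0=\Delta+(1-k\sigma).
\end{equation}
For $\Delta_0=\Delta$ this gives $k=\lfloor1/(2\Delta)\rfloor$ and $g=1-(2k-1)\Delta$.

\begin{theorem}\label{thm:upper}
If $\sigma\le1/2$, then
\[
R_T(\textsc{Tower};\Delta)\le(1+o(1))\,(K-1)\,g\,\frac{\ln T}{\ln^{(k)}T}.
\]
If $\sigma>1/2$, the regret is $O(\ln T/\ln\ln T)$.
\end{theorem}

\begin{proof}
Suppose that $\sigma\le1/2$, and take $s=\lfloor M\sigma\rfloor/M$. Then $s\le\sigma$ and $s\to\sigma$. Since $\sigma\in(\frac1{k+1},\frac1k]$, for large $T$ we have $s\in\cS$ and $k_s=k$, and $g_s\to g>0$. By \eqref{eq:weights}, $w_{k-1}\sim\Lambda/8$, and each further step down takes one more logarithm. As $k\ge2$ and $\ln\Lambda\sim\ln\ln T$,
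\[
I\sim\ln^{(k-1)}\Lambda\sim\ln^{(k)}T,\qquad \frac1{w_1}=o\Bigl(\frac1I\Bigr),\qquad h+\Lambda\sim\ln T .
\]

Consider one attempt, conditionally on its past. During the uniform rounds, the variables
\[
\ell_t(a)\mathbf 1\{A_t=a\}-\ell_t(a^*)\mathbf 1\{A_t=a^*\}
\]
are independent, lie in $[-1,1]$ and have mean at least $\Delta/K$ for $a\neq a^*$. By Hoeffding's inequality, the candidate is wrong with probability at most $\beta=K\exp(-n_0\Delta^2/(2K^2))$. Since $n_0/\Lambda\to\infty$, we have $\beta L\to0$.

We divide the regret of the attempt into four parts. The uniform rounds cost at most $n_0=o(\ln T/\ln\ln T)$. Monitoring with a wrong candidate costs at most $\beta L$ in expectation. A wrong commitment costs at most $T\cdot(1/T)=1$ in expectation, by Lemma~\ref{lem:sound}. Monitoring with the right candidate costs at most $(1+o(1))(K-1)g\ln T/\ln^{(k)}T$, by Lemma~\ref{lem:detector}.

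A further attempt is made only if the candidate is wrong or some $\tau_a$ equals $L$. By Lemma~\ref{lem:detector} and Markov's inequality, this has probability at most
\[
\beta+\frac{(K-1)(h+\Lambda)}{\varepsilon IL}\le\beta+\frac{K\varepsilon(h+\Lambda)}{I}=o(1).
\]
All these bounds are uniform over the sequence and the past. The expected number of attempts is therefore $1+o(1)$, which proves the first claim. For $\sigma>1/2$, apply the same argument with $s=1/2$, $k_s=2$ and $g_s\le1$.
\end{proof}

\subsubsection*{Extension to Anytime Version}

We can remove the knowledge of the horizon and of the window length together. Divide time into periods of lengths $T_i=2^{2^i}$ for $i\ge1$. Cut period $i$ into blocks of $B_i=\ln^*T_i$ rounds, and run \textsc{Tower}$(\lfloor T_i/B_i\rfloor,0)$ on the block averages.

\begin{theorem}\label{thm:anytime}
This algorithm knows only $K$. For every fixed $\Delta>0$ and $C\ge1$, its regret on $\cG(\Delta,C)$ is $o(\ln T)$.
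\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, the block averages have gap at least $\Delta/2$ from some period $i_0(\Delta,C)$ on. The earlier periods cost a constant. Let $k=\lfloor2/\Delta\rfloor$. By Theorem~\ref{thm:upper}, period $i\ge i_0$ costs
\[
O\bigl(B_i\ln T_i/\ln^{(k)}T_i\bigr)+B_i=o(2^i),
\]
because $\ln^*x=o(\ln^{(k)}x)$. The bound also holds for an unfinished period, since every complete block has nonnegative regret. The last period has $2^i=O(\ln T)$, so the sum is $o(\ln T)$.
\end{proof}

\section{Lower Bounds}

We now let the adversary build the ladder described in the introduction. Let $0<\Delta_0\le\Delta$ and $\sigma\le1/2$, with $\sigma,k,g$ as in \eqref{eq:kg}, and put $r=1-k\sigma$. For a positive probability vector $f=(f_1,\dots,f_k)$, define
\[
f'_j=\frac{f_j}{1-f_k}\quad(j<k),\qquad D(f)=\sum_{j=1}^{k-1}f'_j\ln\frac{f'_j}{f_{j+1}} .
\]

\begin{lemma}\label{lem:ladder}
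Let $q\in(0,1/2)$ satisfy $q\ge2R_T(\cA;\Delta_0)/(\Delta_0T)$. Let $n$ be an integer with $1\le n\le T/2$ and $nf_k\le1$. Then
\[
R_T(\cA;\Delta)\ge(K-1)(\Delta+f_1r)(1-nf_k)\,\frac{\ln(1/(2q))}{D(f)+\ln(1/q)/n}.
\]
\end{lemma}

\begin{proof}
Put $y_0=0$, and for $1\le j\le k$ put $y_j=r+j\sigma$ and $x_j=y_{j-1}+\Delta_0$. These numbers lie in $[0,1]$. They satisfy $y_1-x_1=\Delta+r$, and $y_j-x_j=\Delta$ for $j\ge2$. Draw $J_1,\dots,J_T$ independently from $f$.

In the model $P$, action $1$ has loss $x_{J_t}$ and all other actions have loss $y_{J_t}$. Every realization lies in $\cG(\Delta)$. Fix $a\ne1$. The model $Q$ is the same, except that $a$ has loss $y_{J_t-1}$. Every realization of $Q$ lies in $\cG(\Delta_0)$, with best action $a$.

The rounds are independent and only one loss is seen in each. So the law of the learner's history depends only on the marginal loss distributions of the actions. Let $P'$ have the same marginals as $P$, except that $a$ has loss $y_j$ with probability $f'_j$ for $1\le j<k$. Under $Q$ this value has probability $f_{j+1}$. The divergence between the marginals of $a$ under $P'$ and $Q$ is therefore $D(f)$.

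Stop the game after the $n$th play of $a$, or after round $T$ if that comes first. Let $N\le n$ be the number of plays of $a$ in the stopped game, and let $E=\{N<n\}$. On $E$ the regret under $Q$ is at least $\Delta_0T/2$, so $Q(E)\le q$. Also $P'(E)\ge1-\E_{P'}N/n$. The chain rule and data processing for the stopped history give
\[
D(f)\,\E_{P'}N\ge P'(E)\ln\frac1{Q(E)}-\ln2\ge\Bigl(1-\frac{\E_{P'}N}{n}\Bigr)\ln\frac1q-\ln2 .
\]
Hence $\E_{P'}N\ge\ln(1/(2q))/\bigl(D(f)+\ln(1/q)/n\bigr)$.

On the stopped histories that are possible under $P'$, the likelihood ratio of $P$ to $P'$ is $(1-f_k)^N\ge1-nf_k$. Thus $\E_PN\ge(1-nf_k)\E_{P'}N$. Under $P$, the index $J_t$ is independent of $A_t$, so each play of $a$ costs $\Delta+f_1r$ in expectation. Summing over $a\ne1$ bounds the average regret under $P$, and hence the worst-case regret.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\Delta_0\le\Delta$ and $\sigma\le1/2$. Every algorithm with $R_T(\cA;\Delta_0)\le T^{o(1)}$ satisfies
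\[
R_T(\cA;\Delta)\ge(1-o(1))\,(K-1)\,g\,\frac{\ln T}{\ln^{(k)}T}.
\]
The same bound holds with $\Delta_0=0$, provided that $1/\Delta$ is not an integer and $R_T(\cA;\Delta')\le T^{o(1)}$ for every fixed $\Delta'>0$.
\end{theorem}

\begin{proof}
Choose
\[
f_j=\frac1{\ln^{(k-j+1)}T}\quad(2\le j\le k),\qquad f_1=1-\sum_{j\ge2}f_j=1-o(1).
\]
Write $I_T=\ln^{(k)}T$. Then $\ln(1/f_2)=I_T$, and $f_j\ln(1/f_{j+1})=1$ for $2\le j<k$. So
\[
D(f)\le\sum_{j<k}f'_j\ln\frac1{f_{j+1}}\le I_T+\frac{k-2}{1-f_k}=(1+o(1))I_T .
\]
Take $n=\lceil\ln T/\sqrt{I_T}\rceil$ and $q=\max\{1/T,\,2R_T(\cA;\Delta_0)/(\Delta_0T)\}$. Then $nf_k\to0$, $\ln(1/q)\sim\ln T$ and $\ln(1/q)/n\le\sqrt{I_T}$. Finally $\Delta+f_1r\to g$, so Lemma~\ref{lem:ladder} gives the first claim.

For the second claim, apply the first with a small positive $\Delta'$ in place of $\Delta_0$. As $1/\Delta$ is not an integer, $\lfloor1/(\Delta+\Delta')\rfloor=\lfloor1/\Delta\rfloor$ for all small $\Delta'$. Now let $\Delta'\to0$ in the constant.
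\end{proof}

By Theorem~\ref{thm:upper}, \textsc{Tower} satisfies the hypothesis of Theorem~\ref{thm:lower}. For a given $\Delta_0$, it therefore has the optimal leading constant simultaneously for all the gaps that Theorem~\ref{thm:lower} covers. When $\Delta_0=\Delta$, any algorithm within $1$ of the minimax value also satisfies the hypothesis. This proves the third line of \eqref{eq:main}.

The next result lets the gap depend on the horizon. It matches the upper bound $O(K\ln T/\Delta)$ of \cite{ZS}.

\begin{theorem}\label{thm:cross}
There is an absolute constant $c>0$ such that, for fixed $K$ and all large $T$,
\[
V_T(\Delta)\ge c\,\frac{(K-1)\ln T}{\Delta}\qquad\text{whenever}\qquad T^{-1/8}\le\Delta\le\frac1{4\ln^*T+8}.
\]
\end{theorem}

\begin{proof}
Take $\Delta_0=\Delta$, so that $k\ge2\ln^*T+4$, and put $d=\lfloor k/4\rfloor\ge k/8$. Define
\[
\varphi_j=\min\{j,2d-j\}^2\quad(1\le j\le2d-1),\qquad
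\varphi_{j+1}=\varphi_je^{-1/\varphi_j}\quad(2d-1\le j<k).
\]
Let $f=\varphi/\Phi$, where $\Phi=\sum_j\varphi_j\ge\max\{1,d^3/3\}$. The recursion starts from $\varphi_{2d-1}=1$, satisfies $1/\varphi_{j+1}\ge e^{1/\varphi_j}$, and has at least $k/2\ge\ln^*T$ steps. Hence $f_k\le1/T$.

For $j\ge2d-1$ we have $\varphi_j\ln(\varphi_j/\varphi_{j+1})=1$. For $j<2d-1$ we use $x\ln(x/y)\le(x-y)+(x-y)^2/y$. The linear terms sum to $\varphi_1-\varphi_{2d-1}=0$, and each quadratic term is at most $9$. Therefore $\sum_{j<k}\varphi_j\ln(\varphi_j/\varphi_{j+1})\le9k$, and
\[
D(f)\le\frac{9k}{(1-f_k)\Phi}+\ln\frac1{1-f_k}=O(k^{-2}),
\]
where we used $k\le T^{1/8}$.

An algorithm with $R_T(\cA;\Delta)\ge\sqrt T$ satisfies the claimed bound for large $T$. For any other algorithm, Lemma~\ref{lem:ladder} applies with $q=T^{-1/4}$ and $n=\lceil k^2\ln T\rceil$, and $nf_k\le1/2$ for large $T$. It gives regret $\Omega((K-1)\Delta k^2\ln T)$. Since $k\ge1/(4\Delta)$, the claim follows.
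\end{proof}

\section{Extension to Large Gaps}\label{sec:large}

When a known gap exceeds $1/4$, the ladder has at most one rung. Two elementary facts then become useful. An action that shows a loss below $\Delta$ is $a^*$, and an action that shows a loss above $1-\Delta$ is not.

\begin{theorem}\label{thm:bounded}
If $\Delta>1/3$ and $T\ge K$, then $(K-1)/2\le V_T(\Delta)\le2K$.
\end{theorem}

\begin{proof}
Play uniformly among the actions not yet deleted. Commit to an action that shows a loss below $\Delta$, and delete one that shows a loss above $1-\Delta$. In expectation, at most $K$ rounds with $\ell_t(a^*)<\Delta$ occur before commitment. In every other round, all suboptimal losses are at least $2\Delta>1-\Delta$, so a suboptimal play deletes an action. The regret is at most $K+(K-1)$.

For the lower bound, give a uniformly random action the constant loss $0$ and all others the loss $1$. The first $t$ plays all miss it with probability at least $1-t/K$. Summing over $t\le K$ gives $(K-1)/2$.
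\end{proof}

\begin{theorem}\label{thm:loglog}
If $1/4<\Delta\le1/3$, then $V_T(\Delta)=(1+o(1))(K-1)(1-2\Delta)\log_2\ln T$.
\end{theorem}

\begin{proof}
\textit{Step 1: the algorithm.} Put $J=\lceil\log_2\log_2T\rceil$, $\rho=\min\{1/4,J^{-1/2}\}$ and $p_j=(\rho/K)2^{-2^j}$ for $j\ge0$. The candidate $b$ runs cyclically through $[K]$, with one attempt for each. In an attempt, each rival $a$ has a counter $j_a$ that starts at $0$. Unless it has been deleted in this attempt, $a$ is played with probability $p_{j_a}$. Otherwise $b$ is played, which has probability at least $1-\rho/2$. The rules are as follows.
\begin{itemize}
\item If $b$ shows a loss below $\Delta$, commit to $b$.
\item If $b$ shows a loss above $1-\Delta$, or a rival shows a loss below $1/2$, abandon the attempt.
\item If a rival shows a loss above $1-\Delta$, delete it.
\item If a rival shows a loss in $[1/2,1-\Delta]$, increase its counter by one.
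\end{itemize}

\textit{Step 2: attempts with $b\ne a^*$.} Such an attempt never commits and never deletes $a^*$. Each play of $a^*$ ends the attempt or increases its counter. So the counter stays at $j$ for at most $1/p_j$ rounds in expectation.

An increase is possible only in a round with $\ell_t(a^*)\ge1/2$. In such a round $\ell_t(b)\ge1/2+\Delta>1-\Delta$, so the attempt is abandoned with probability at least $1/2$. Thus, in every round, the probability of an increase is at most $2p_j$ times the probability of abandonment. Summing over rounds, the counter passes from $j$ to $j+1$ with probability at most $2p_j$. The expected length of the attempt is at most
\[
\sum_{j\ge0}\frac1{p_j}\prod_{i<j}2p_i=\frac{2K}{\rho}\sum_{j\ge0}\Bigl(\frac{2\rho}{K}\Bigr)^j\le\frac{3K}{\rho}.
\]

\textit{Step 3: attempts with $b=a^*$.} Call a round \emph{low} if $\ell_t(b)<\Delta$. The attempt is abandoned only if a rival shows a loss below $1/2$. Then $\ell_t(b)<1/2-\Delta<\Delta$, so the round is low. In each low round the algorithm commits with probability at least $1-\rho/2$. Hence the attempt is abandoned with probability at most $\rho/2$, and it contains at most $2$ low rounds in expectation before commitment.

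In any other round, a play of a rival either deletes it, or increases its counter and costs at most $1-2\Delta$. Since $p_J\le1/T$, each counter increases at most $J+1$ times in expectation. The expected number of cycles through $[K]$ is at most $1/(1-\rho/2)$. The total regret is therefore at most
\[
\frac{(K-1)\bigl((1-2\Delta)(J+1)+1\bigr)+2+3K^2/\rho}{1-\rho/2}=(1+o(1))(K-1)(1-2\Delta)\log_2\ln T .
\]

\textit{Step 4: the lower bound.} Let $R=R_T(\cA;\Delta)$. By Step 3 we may assume that $R=O(\ln\ln T)$. In the base sequence, action $1$ always has loss $\Delta$ and all others have loss $1-\Delta$. It lies in $\cG(\Delta)$ because $\Delta\le1/3$. Fix $a\ne1$. Let $t_1<t_2<\cdots$ be the rounds in which $\cA$ plays $a$ on the base sequence, with $t_i=\infty$ if there are fewer than $i$.

For $H\subseteq[T]$ define a sequence $\ell^H$. In the rounds of $H$, action $a$ has loss $1-\Delta$ and all others have loss $1$. In the remaining rounds, $a$ has loss $0$ and the others keep their base losses. Then $\ell^H\in\cG(\Delta)$, with best action $a$.

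Run $\cA$ on both sequences with the same random seed. Let $|H|=i<u\le T$. If $\{t_1,\dots,t_i\}=H$ and $t_{i+1}>u$, the two runs agree during the first $u$ rounds. The regret on $\ell^H$ is then at least $\Delta(u-i)$. Hence
\begin{equation}\label{eq:H}
\Pr\bigl(\{t_1,\dots,t_i\}=H,\ t_{i+1}>u\bigr)\le\frac{R}{\Delta(u-i)}.
\end{equation}

Put $B=\lceil\ln T\rceil$ and $u_i=B^{2^{i-1}}$. Then $u_{i+1}=Bu_1\cdots u_i$ and $u_{i+1}\ge2i$. Let $n$ be the largest index with $u_n\le T$, so that $n\sim\log_2\ln T$. If $a$ is played fewer than $n$ times, then for some $0\le i<n$,
\[
t_1\le u_1,\ \dots,\ t_i\le u_i,\qquad t_{i+1}>u_{i+1}.
\]
This leaves at most $u_1\cdots u_i$ choices for $H$. By \eqref{eq:H}, the event has probability at most $2R/(\Delta B)$ for each $i$. So $a$ is played at least $n$ times with probability at least $1-2nR/(\Delta B)=1-o(1)$. Each play costs $1-2\Delta$, and summing over $a\ne1$ completes the proof.
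\end{proof}

\section{Extension to Top-$m$ Actions}

In the top-$m$ variant of \cite{NR}, the learner plays $m$ actions per round and sees the loss of each. Within a trend there is a set $S$ of $m$ actions, each of which beats every action outside $S$ by an average of $\Delta$ on every window. Regret is measured against $S$. Two actions can now be compared on the same window, and the staircase disappears.

\begin{theorem}\label{thm:topm}
For $2\le m<K$, a deterministic algorithm that knows $C$ has regret at most $2Cm(K-m)$ on a single trend, for every $\Delta>0$ and every $T$.
\end{theorem}

\begin{proof}
While more than $m$ actions remain, choose a set $A$ of $m$ of them and one further remaining action $a$. Play $A$ for $C$ rounds, and let $b\in A$ have the largest total loss. Then play any $m$-set containing $a$ and $b$ for $C$ rounds. Discard whichever of these two has the larger total loss in the second window, breaking ties arbitrarily.

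If $A\ne S$, then $b\notin S$, and $a$ can do at least as badly as $b$ only if $a\notin S$ too. If $A=S$, then $a\notin S$ and $a$ does strictly worse than $b$. So no member of $S$ is ever discarded. After $2C(K-m)$ rounds, each costing at most $m$, only $S$ remains, and the algorithm plays it from then on.
\end{proof}

\section{Conclusion}

A fixed gap in the realized losses allows regret below the logarithmic order that a gap in the means requires. The optimal order depends on how many rungs of height $\Delta+\Delta_0$ fit into the range of the losses, and it changes abruptly whenever that number does. For windows of one round we have determined the leading constant as well.

Our guarantees concern one trend. The algorithms commit to an action, so they apply to several trends only when the changes are announced. For $C>1$, Lemma~\ref{lem:block} determines the leading constant only up to a factor $C$. Finding it exactly appears to need a new idea, since the learner can then decide whether to monitor a window after seeing part of it.

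\begin{thebibliography}{99}

\bibitem{BPR} S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In \emph{COLT}, 2013. arXiv:1302.1611.

\bibitem{GMS} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem{GM} A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In \emph{ALT}, 2011.

\bibitem{GL} S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In \emph{NIPS}, 2016. arXiv:1605.07416.

\bibitem{Karnin} Z. Karnin. Verification based solution for structured MAB problems. In \emph{NIPS}, 2016.

\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

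\bibitem{NR} P. Nakhe and R. Reiffenh\"auser. Trend detection based regret minimization for bandit problems. arXiv:1709.05156, 2017.

\bibitem{RGVS} A. Ramdas, P. Gr\"unwald, V. Vovk and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. \emph{Statistical Science}, 38(4), 2023.

\bibitem{SS} Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. In \emph{ICML}, 2014.

\bibitem{WHL} C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. In \emph{NIPS}, 2016. arXiv:1712.00578.

\bibitem{WL} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem{Zhang} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

\bibitem{Zierahn} L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou and D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

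\bibitem{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22(28), 2021.

\end{thebibliography}
\end{document}
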